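\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{hypothesis}{Hypothesis}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}

\title{The computational price of drift in learning from pairwise comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A metric learned from similarity labels must be revised when the clustering behind the labels changes. Existing tracking guarantees treat the metric as a single parameter, and charge a power of the number of items whenever one item changes cluster. We determine the cost of such changes. For $N$ items, $P$ moves and $T$ adversarially chosen and labeled pairs, we propose the Coupled Ensemble with Dyadic Asynchronous Refresh (CEDAR), which has regret $O(\sqrt{mT}\log(2+T/m))$ in polynomial time, where $m=N+P$. It needs no knowledge of $P$, and its guarantee extends to every subinterval and to drifting Mahalanobis metrics. We then show that drift separates efficient learners from unrestricted ones. For two clusters, an unrestricted learner has regret $O(\sqrt{mT})$, and it pays only $O(\sqrt s)$ for each run of $s$ comparisons that an item spends in one cluster. Under the hypothesis of Barak, Kindler and Steurer on random constraint satisfaction, no polynomial-time learner can remove our logarithm, and none can bound the cost of a run by any sublinear function of $s$. Both lower bounds hold when only one known item moves. Neither gap exists when no item moves.
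\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{lustering}, retrieval and nearest neighbor classification all need a distance that agrees with the user's notion of similarity. Such a distance can be learned from pairs of items labeled as similar or dissimilar. When labels are collected over a long period, the structure that generates them changes, and the distance has to be tracked.

Greenewald, Kelley and Hero \cite{gkh,gkoh} formulated this tracking problem, with a changing ground-truth clustering as a main example. Their method, RICE-OCELAD, combines learners on dyadic time intervals. Its aim is strong adaptivity: a stationary period of length $s$ should cost about $\sqrt s$, whatever happens before and after it.

A clustering, however, often changes one item at a time. In a large population some item is always moving, so there is no long stationary period, although each item is stationary most of the time. Restarting after a move discards what was learned about all $N$ items. Measuring the path length of the metric is also wasteful, since one move between two balanced clusters changes its matrix by order $\sqrt N$ in both the Frobenius and the nuclear norm.

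This raises two questions. What does one move cost? And can strong adaptivity hold item by item, with each item paying only for its own stationary periods? Table \ref{tab} gives our answers. Both depend on whether the learner must run in polynomial time. In particular, excess error $\epsilon$ requires order $\epsilon^{-2}$ comparisons per move for an unrestricted learner, and order $\epsilon^{-2}\log^2(1/\epsilon)$ for an efficient one. The lower bounds for efficient learners rest on an established average-case hypothesis. All other results are unconditional.

\begin{table}[htb]
\centering
\caption{Tracking two clusters. In the first row $P=N$, $T=\kappa N$, and $N\to\infty$ with $\kappa$ fixed. Lower bounds in the last column assume Hypothesis \ref{hyp}.}
\label{tab}
\begin{tabular}{lcc}
\hline
 & Unrestricted & Polynomial time\\
\hline
Regret per round & $\Theta(1/\sqrt\kappa)$ & $\Theta(\log\kappa/\sqrt\kappa)$\\
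Cost of a run of length $s$ & $O(\sqrt s)$ & not $o(s)$\\
\hline
\end{tabular}
\end{table}

\subsection{Related Work}

Online Mahalanobis learning has been approached through LogDet updates \cite{itml} and composite mirror descent \cite{ks}. For a fixed partition of $N$ items into two clusters, Hazan, Kale and Shalev-Shwartz \cite{hks} obtained regret $O(\sqrt{NT\log N})$ in polynomial time. Christiano \cite{chr} reached the optimal $O(\sqrt{NT})$ with a shifted LogDet regularizer, studied further in \cite{mht}. Our matrix update uses this regularizer.

For general convex losses, strongly adaptive methods \cite{dgs} control regret on every interval. The optimal dynamic regret for diameter $D$ and path length $\gamma$ is of order $\sqrt{T(D^2+D\gamma)}$ \cite{zlz}, and it can be attained on all intervals up to logarithms \cite{cut}; see also \cite{wzz}. For our problem this gives $\sqrt{T(N^2+N^{3/2}P)}$. RESET \cite{reset} pays $O(\sqrt s)$ for each segment of length $s$, for all segmentations of a single time axis at once. Herbster and Robinson \cite{hr} track changing vertex labels on a known graph, with the labels observed directly.

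A moving comparator can be rewritten as a fixed one in a larger space \cite{hpt1,zcp,jo}. The work closest to our upper bound is that of Herbster, Pasteris and Tse, who combine matrix completion with side information \cite{hpt2} and a tree kernel on time \cite{hpt1} for multitask learning. We use the same lifting idea. A direct adaptation would lose powers of $\log T$, making the bound vacuous when each move is followed by a bounded number of comparisons. We avoid this by using the LogDet regularizer and giving each item its own clock. Our unrestricted learner uses algorithmic chaining \cite{gg} and the Prod update \cite{cms}.

The conversion of a learner into a test for random formulas follows Daniely, Linial and Shalev-Shwartz \cite{dls}. Awasthi et al.\ \cite{aclr} found a computational gap in static pairwise prediction as the number of labels grows, whereas ours occurs with two. Efficient learning under drift has also been studied for halfspaces \cite{mcdd}. The logarithm in our lower bound comes from Narayanan's theorem on pairwise independent random walks \cite{nar}.

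Section \ref{sec:problem} states the problem. Sections \ref{sec:cedar} and \ref{sec:sa} describe the algorithm, and Section \ref{sec:regret} gives its regret. Section \ref{sec:price} separates efficient from unrestricted learners, and Section \ref{sec:conc} concludes. Proofs are in the appendices.

\section{Metric Learning with Moving Items}\label{sec:problem}

In round $t=1,\dots,T$ the learner receives a pair of points with difference $\bu_t\in\mathbb R^n$ and predicts their squared distance $\hat d_t\in[0,1]$. It then receives a convex, $1$-Lipschitz loss $\ell_t:[0,1]\to\mathbb R$. The pairs and losses are arbitrary, and $T\ge2$ is known. A comparator is a sequence of metrics $\bM_t=\bL_t^\top\bL_t$ with
\[
h_t:=\bu_t^\top\bM_t\bu_t\le1 .
\]
After scaling, this covers the hinge losses of \cite{gkh} with a fixed threshold. The dynamic regret on an interval $I$ is
\[
R(I)=\sum_{t\in I}\big(\ell_t(\hat d_t)-\ell_t(h_t)\big).
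\]

We consider two models. In the \emph{feature model}, $\bu_t$ is any vector with $\|\bu_t\|\le1$. In the \emph{item model} there are $n=N\ge2$ items, and $\bu_t=\be_{i_t}-\be_{i_t'}$ for two distinct items. Column $i$ of $\bL_t$ is then the position $z_i(t)$ of item $i$, in any dimension, and we assume $\|z_i(t)\|\le1$.

We measure the drift of a path $v$ in a Euclidean space by its quadratic variation
\[
Q(v;I)=\max_{t_0<\dots<t_p\text{ in }I}\ \sum_{k=1}^p\|v(t_k)-v(t_{k-1})\|^2,
\]
where the maximum is also over $p$. For matrices we use the Frobenius norm.

A \emph{changing clustering} puts item $i$ in cluster $c_i(t)$ at time $t$. It is the comparator $z_i(t)=\be_{c_i(t)}/\sqrt2$, so $h_t$ is $0$ within a cluster and $1$ across clusters. A \emph{move} is a pair $(i,t)$ with $c_i(t+1)\ne c_i(t)$. Note that $Q(z_i;I)$ is at most the number of moves of item $i$ in $I$. For a label $y_t=+1$ (similar) or $y_t=-1$ (dissimilar), the \emph{clustering loss} is
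\begin{equation}\label{eq:loss}
\ell_t(d)=\tfrac12+y_t\left(d-\tfrac12\right).
\end{equation}
This is the error probability of answering ``dissimilar'' with probability $d$. It is also a rescaled hinge loss.

Number the appearances of item $i$ by $1,\dots,T_i$, and call this number its \emph{local time}. A \emph{stay} is a maximal run of consecutive appearances of one item at which it belongs to the same cluster. We write $\mathcal S$ for the set of all stays and $|S|$ for the length of a stay. With $P$ moves there are at most $N+P$ stays, of total length $2T$. Hence
\begin{equation}\label{eq:cs}
\sum_{S\in\mathcal S}\sqrt{|S|}\le\sqrt{2(N+P)T}.
\end{equation}

\section{Coupled Ensemble with Dyadic Asynchronous Refresh (CEDAR)}\label{sec:cedar}

An item that has just moved must be located relative to items whose positions were learned long ago. Separate learners at different time scales do not share this information. CEDAR therefore keeps all scales in one matrix, whose off-diagonal blocks relate the recent behavior of one item to the long-term behavior of another.

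For integers $j,a\ge0$, the \emph{cell} of level $j$ and index $a$ is $\{a2^j,\dots,(a+1)2^j-1\}$. Fix a depth $J\ge1$, and encode a time $s$ by the unit vector
\[
\psi(s)=\frac{\be_{J,\lfloor s/2^J\rfloor}}{\sqrt2}+\frac1{\sqrt{2J}}\sum_{j=0}^{J-1}\be_{j,\lfloor s/2^j\rfloor},
\]
which has one nonzero coordinate for each cell of level at most $J$ that contains $s$.

In the item model, item $i$ has a clock $s_i$ that starts at $1$ and advances after each of its appearances. We set $\Psi\be_i=\psi(s_i)\otimes\be_i/\sqrt2$. In the feature model, one clock $s$ advances in every round, and $\Psi\bu=\psi(s)\otimes\bu$. In both models the current map $\Psi_t$ is known before the pair arrives, and $\phi_t=\Psi_t\bu_t$ has norm at most $1$.

A coordinate $(j,a,i)$ is \emph{live} if its cell contains the current value of the relevant clock. There are $n(J+1)$ live coordinates, and a coordinate that stops being live is never used again. Algorithm \ref{alg} stores a matrix on the live coordinates only.

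\begin{algorithm}[htb]
\caption{CEDAR with rate $\eta\le1/4$ and depth $J$}\label{alg}
\begin{algorithmic}[1]
\STATE Set all clocks to $1$ and $\bW\gets\bI$.
\FOR{each round $t$}
\STATE Form $\hat\bM_t=\Psi_t^\top(\bW-\bI)\Psi_t\succeq0$.
\STATE Receive $\bu_t$ and predict $\hat d_t=\min\{1,\bu_t^\top\hat\bM_t\bu_t\}$.
\STATE Take a subgradient $g_t\in[-1,1]$ of $\ell_t$ at $\hat d_t$.
\STATE Put $a=\phi_t^\top\bW\phi_t$ and $b=\hat d_t+\|\phi_t\|^2$. If $\phi_t\neq0$, set
\[
\bW^{-1}\gets\bW^{-1}+\left(\tfrac1b-\tfrac1a+\eta g_t\right)\phi_t\phi_t^\top .
\]
\STATE Raise every eigenvalue of $\bW$ that is below $1$ to $1$.
\STATE Advance the clocks. Delete the rows and columns that are no longer live, and append an identity block for the new live coordinates.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Strongly Adaptive CEDAR}\label{sec:sa}

The best rate depends on the unknown drift. For each cell $I'\subseteq[1,T]$ of global time and each $k=2,\dots,\lceil\log_2T\rceil+2$, we run a fresh copy $e=(I',k)$ of CEDAR during $I'$ with $\eta=2^{-k}$. Its depth is $J=2k$ in the item model and $J=\lceil\log_2(T+1)\rceil$ in the feature model. Let $E=O(T\log T)$ be the total number of copies.

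We combine the copies by the multiplicative weights of \cite{bm,dgs}, which also underlie OCELAD. Copy $e$ has initial weight $\omega(e)=1$ and rate $\beta_e=\min\{1/2,\sqrt{\ln E/|I'|}\}$. With sums and updates restricted to active copies,
\begin{align}
\hat d_t&=\frac{\sum_e\beta_e\omega(e)\hat d_t(e)}{\sum_e\beta_e\omega(e)},\label{eq:mix}\\
\omega(e)&\gets\omega(e)\big(1+\beta_e[\ell_t(\hat d_t)-\ell_t(\hat d_t(e))]\big).\label{eq:weights}
\end{align}
We call the result SA-CEDAR. It is deterministic and takes $O(n^3\log^5T)$ operations per round, counting an eigendecomposition as cubic. As a function of the pair, $\sqrt{\hat d_t}$ is a pseudometric fixed before the pair arrives, because it is a weighted $\ell_2$ combination of truncated Mahalanobis distances.

\section{Strongly Adaptive Dynamic Regret}\label{sec:regret}

Throughout, $C$ and $c$ denote positive absolute constants. The results of this section are proved in Appendices \ref{app:upper} and \ref{app:rough}.

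\begin{theorem}[SA-CEDAR: Moving Items]\label{thm:item}
In the item model, take any interval $I$ and any comparator. Suppose that at most $N_I$ items appear in $I$ and that $\sum_iQ(z_i;I)\le Q$. Then
\begin{multline*}
R(I)\le C\sqrt{|I|}\Big(\sqrt{N_I}+\sqrt{\ln T}\\
+\sqrt Q\,\ln\Big(2+\frac{|I|}{N_I+Q}\Big)\Big).
\end{multline*}
\end{theorem}

\begin{corollary}[Changing Clusterings]\label{cor:cluster}
Against every changing clustering with $P$ moves and any number of clusters, SA-CEDAR satisfies
\[
R([1,T])\le C\sqrt{mT}\,\ln(2+T/m),\qquad m=N+P .
\]
\end{corollary}

Thus the number of comparisons needed per move depends only on the desired excess error. It is independent of the number of items, the number of clusters and the horizon. The same construction handles drift in a feature space.

\begin{theorem}[SA-CEDAR: Mahalanobis Metrics]\label{thm:feature}
In the feature model, take any interval $I$ and any comparator with $\tr\bM_t\le\rho$ on $I$, where $\rho\ge1$. Then
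\[
R(I)\le C\sqrt{|I|}\left(\sqrt\rho+\sqrt{\ln T}+\sqrt{Q(\bL;I)}\,\ln T\right).
\]
\end{theorem}

There is no explicit dependence on the dimension. For $\bL_t=\bM_t^{1/2}$, the inequality $\|\bM_t^{1/2}-\bM_s^{1/2}\|_F^2\le\|\bM_t-\bM_s\|_*$ of \cite{ps} shows that $Q(\bL;I)$ is at most the nuclear norm path length. It can be much smaller. If $\|\bL_t-\bL_s\|_F\le\delta\sqrt{|t-s|}$, which is the scaling of a random walk, then $Q(\bL;I)\le\delta^2|I|$, while the path length can be of order $\delta|I|$.

For such gradual drift, no learner can avoid the logarithm.

\begin{proposition}\label{prop:rough}
Let $1\le Q\le T/2$ and use the loss \eqref{eq:loss}. For every learner there are labels and a comparator on two items, with $\sum_iQ(z_i;[1,T])\le Q$, such that
\[
\E R([1,T])\ge\tfrac1{70}\sqrt{QT}\,\lfloor\log_2(T/Q)\rfloor .
\]
The same holds in the feature model with $n=\rho=1$.
\end{proposition}

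\section{The Price of Efficiency}\label{sec:price}

Proposition \ref{prop:rough} uses paths that fluctuate at every scale, while an item in a clustering only jumps. One might therefore expect the logarithm in Corollary \ref{cor:cluster} to be removable. In this section the comparators have two clusters and the loss is \eqref{eq:loss}.

\subsection{Unrestricted Learners}

With unlimited computation, strong adaptivity holds item by item and the logarithm disappears.

\begin{theorem}[Itemwise Strong Adaptivity]\label{thm:info}
There is a deterministic learner that satisfies
\[
R([1,T])\le C\sum_{S\in\mathcal S}\sqrt{|S|}
\]
for all sequences of labeled pairs and all changing clusterings with two clusters. For $N+P\le T$, the minimax regret against such clusterings with at most $P$ moves is $\Theta(\sqrt{(N+P)T})$.
\end{theorem}

The proof is in Appendix \ref{app:info}. Two special cases of this guarantee can be attained in polynomial time. If no item moves, it follows from CEDAR, as shown at the end of Appendix \ref{app:upper}. If one item moves and the clusters of all others are known, it follows from RESET \cite{reset}. We next show that the combination of these two cases is hard.

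\subsection{Polynomial-Time Learners}

A distribution on $\{\pm1\}^w$ is \emph{pairwise uniform} if $\E\sigma_a=0$ and $\E\sigma_a\sigma_b=0$ for all $a\ne b$. A predicate $\Pi:\{\pm1\}^w\to\{0,1\}$ is \emph{admissible} if $\Pi^{-1}(1)$ supports such a distribution.

A formula on $V$ variables consists of $\Delta V$ constraints of the form $\Pi(b_1x_{v_1},\dots,b_wx_{v_w})=1$. In a random formula, the tuples of distinct variables and the signs $b_a$ are independent and uniform. A formula is \emph{half-satisfiable} if some $x\in\{\pm1\}^V$ satisfies at least half of its constraints.

\begin{hypothesis}[Random Constraint Satisfaction]\label{hyp}
For every admissible $\Pi$ and every sufficiently large integer constant $\Delta$, no randomized polynomial-time test has both of the following properties for all large $V$. It accepts a random formula with probability at least $3/4$, and it accepts each half-satisfiable formula with probability at most $1/4$.
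\end{hypothesis}

This is a consequence of the hypothesis of Barak, Kindler and Steurer \cite{bks}, which generalizes that of Feige \cite{feige}. We state it for randomized tests as in \cite{dls}. Their hypothesis asserts hardness even if the test need only reject nearly satisfiable formulas. It is supported by linear degree lower bounds for the sum-of-squares hierarchy \cite{kmow}.

A learner is \emph{efficient} if it runs in time polynomial in $N$ and $T$. It may be randomized, and its predictions need not come from a metric.

\begin{theorem}[Computational Price of Drift]\label{thm:hard}
Assume Hypothesis \ref{hyp}.
\begin{enumerate}
\item[(a)] Fix an integer $\kappa\ge128$, and let $P=N$ and $T=\kappa N$. No efficient learner guarantees
\[
\E R([1,T])\le c\,T\,\frac{\ln\kappa}{\sqrt\kappa}
\]
against all comparators with at most $P$ moves, for all large $N$.
\item[(b)] Fix any function $\varphi(s)=o(s)$. No efficient learner guarantees
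\[
\E R([1,T])\le\sum_{S\in\mathcal S}\varphi(|S|)+o(T)
\]
against all comparators, where the last term depends only on $T$.
\end{enumerate}
Both statements hold for sequences fixed in advance and comparators in which only one designated item moves.
\end{theorem}

Together with Corollary \ref{cor:cluster} and Theorem \ref{thm:info}, this establishes Table \ref{tab}. In particular, for every fixed ratio $\kappa\ge128$, SA-CEDAR is optimal among efficient learners up to a constant that does not depend on $\kappa$.

The proof, in Appendix \ref{app:hard}, compares one moving item with many fixed ones. Multiplying each label by the unknown cluster sign of the fixed item gives a walk with steps $\pm1$, and the moving item profits from every excursion of this walk. If the steps are pairwise uniform, an efficient learner cannot exploit them. Yet $D$ pairwise uniform steps can have excursions of order $\sqrt D\log D$, against $\sqrt D$ for independent steps. This gives (a). They can also contain a long burst of short constant runs, which gives (b).

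\section{Conclusion and Future Work}\label{sec:conc}

A changing clustering can be tracked in polynomial time at a cost per move that does not grow with the number of items. The same algorithm tracks Mahalanobis metrics on every interval, with regret governed by the quadratic variation of the embedding. Under Hypothesis \ref{hyp}, efficiency costs exactly one logarithm of the number of comparisons per move, and it rules out the itemwise strong adaptivity available to unrestricted learners.

Hypothesis \ref{hyp} concerns predicates of constant arity. For this reason Theorem \ref{thm:hard}(a) treats arbitrarily large but fixed $\kappa$, and Theorem \ref{thm:hard}(b) does not exclude bounds multiplied by a factor such as $\log T$. We leave these regimes open. Other directions include reducing the cubic cost per round, learning the threshold along with the metric, and evaluating CEDAR on data, which we have not done.

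\appendices

\section{Regret of CEDAR}\label{app:upper}

\begin{lemma}\label{lem:static}
Run Algorithm \ref{alg} for $\tau$ rounds. Let $\bX\succeq0$ be indexed by all coordinates that are ever live, and suppose that $h_t=\phi_t^\top\bX\phi_t\le1$ in every round. Then
\[
\sum_t\big(\ell_t(\hat d_t)-\ell_t(h_t)\big)\le\frac{\tr\bX}\eta+4\eta\tau .
\]
\end{lemma}

\begin{proof}
Extend $\bW$ by an identity block on the coordinates that will become live later. The rank-one update and the eigenvalue step leave this block unchanged. Let $\bY$ be the restriction of $\bI+\bX$ to the coordinates not yet deleted, and define
\[
B=\tr(\bY\bW^{-1}-\bI)-\ln\det(\bY\bW^{-1}).
\]
This is twice the relative entropy of $\mathcal N(0,\bY)$ with respect to $\mathcal N(0,\bW)$. So $B\ge0$, and deleting coordinates cannot increase $B$. Initially $B=\tr\bX-\ln\det(\bI+\bX)\le\tr\bX$.

Rounds with $\phi_t=0$ have no regret. In any other round, adding $\theta\phi_t\phi_t^\top$ to $\bW^{-1}$ changes $B$ by
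\[
\theta\,(h_t+\|\phi_t\|^2)-\ln(1+\theta\,\phi_t^\top\bW\phi_t).
\]
We perform the update in two parts.

First take $\theta=1/b-1/a\ge0$, after which $\phi_t^\top\bW\phi_t=b$. If $\theta>0$, then $\hat d_t=1\ge h_t$, so the change is at most $\theta b-\ln(a/b)=1-b/a+\ln(b/a)\le0$.

Next take $\theta=\eta g_t$. Since $b\le2$, we have $|\theta b|\le1/2$, and $\bW$ remains positive definite. By the inequality
\begin{equation}\label{eq:log}
\ln(1+x)\ge x-x^2\qquad(|x|\le1/2),
\end{equation}
the change is at most $\eta g_t(h_t-\hat d_t)+4\eta^2$.

Finally, work in an eigenbasis of $\bW$. An eigenvalue $\lambda$ contributes $y/\lambda+\ln\lambda$ to $B$, where $y\ge1$ is the corresponding diagonal entry of $\bY$. This expression decreases on $(0,1]$, so the eigenvalue step cannot increase $B$.

Summing over rounds gives $\eta\sum_tg_t(\hat d_t-h_t)\le\tr\bX+4\eta^2\tau$. Convexity of the losses completes the proof.
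\end{proof}

With $\bX=0$ the same argument gives $B\le\tau/2$, so $\bI\preceq\bW\preceq e^{1+\tau/2}\bI$ between rounds. Polynomially many bits of precision therefore make the effect of rounding on $B$ negligible, and the algorithm is efficient in the bit model too.

The next lemma is the dyadic decomposition from the Rademacher--Menshov inequality.

\begin{lemma}\label{lem:dyadic}
For every path $v(1),\dots,v(p)$ there are vectors $\lambda_{j,a}$ such that $v(s)=\sum_{j,a}\psi_{j,a}(s)\lambda_{j,a}$ for $1\le s\le p$, and
\begin{multline*}
\sum_{j,a}\|\lambda_{j,a}\|^2\le2\big(1+\lfloor p/2^J\rfloor\big)\max_s\|v(s)\|^2\\
+2J^2Q(v;[1,p]).
\end{multline*}
\end{lemma}

\begin{proof}
Put $v(0)=v(1)$, and consider cells with $a2^j\le p$. Set $\lambda_{J,a}=\sqrt2\,v(a2^J)$. For $j<J$ and odd $a$, set
\[
\lambda_{j,a}=\sqrt{2J}\,\big(v(a2^j)-v((a-1)2^j)\big).
\]
All other vectors are zero. With $\pi_j=2^j\lfloor s/2^j\rfloor$, level $J$ contributes $v(\pi_J)$ to the representation, and level $j<J$ contributes $v(\pi_j)-v(\pi_{j+1})$. The sum is $v(\pi_0)=v(s)$. At each level $j<J$ the increments are over nonoverlapping intervals, so $\sum_a\|\lambda_{j,a}\|^2\le2JQ(v;[1,p])$.
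\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:item}]
Consider a copy $(I',k)$ with $I'\subseteq I$ and $|I'|=\tau$. For each item appearing in $I'$, apply Lemma \ref{lem:dyadic} to its positions at its appearances in $I'$. Let $\Lambda$ have the resulting vectors as columns, with zero columns at all other coordinates. Then $\Lambda\phi_t=(z_{i_t}(t)-z_{i_t'}(t))/\sqrt2$, so $\bX=2\Lambda^\top\Lambda$ reproduces every $h_t$. There are $2\tau$ appearances and $J=2k$, so
\[
\tr\bX\le4N_I+8\tau4^{-k}+16k^2Q .
\]
By Lemma \ref{lem:static}, the regret of this copy is at most
\begin{equation}\label{eq:base}
4(N_I+4k^2Q)2^k+12\tau2^{-k}.
\end{equation}

Let $L=\log_2(2+|I|/(N_I+Q))\geq1$ and $A=N_I+L^2Q$. If $\tau<16A$, every copy on $I'$ has regret at most $\tau\le4\sqrt{A\tau}$. Otherwise take $k=\lfloor\frac12\log_2(\tau/A)\rfloor$. This value is in the grid and satisfies $2k\le L$, so \eqref{eq:base} is at most $28\sqrt{A\tau}$.

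By convexity and \eqref{eq:mix}, the update \eqref{eq:weights} never increases the sum of all $E$ weights. Each weight is thus at most $E$. The loss differences lie in $[-1,1]$, so \eqref{eq:log} bounds the regret of SA-CEDAR to copy $e$ on $I'$ by $\ln E/\beta_e+\beta_e\tau$. Combined with the trivial bound $\tau$, this gives the bound $2\sqrt{\tau\ln E}$.

The maximal cells contained in $I$ partition $I$, with at most two of each length. The square roots of their lengths sum to at most $7\sqrt{|I|}$. Therefore
\[
R(I)\le7\sqrt{|I|}\,\big(28\sqrt A+2\sqrt{\ln E}\big).\qedhere
\]
\end{proof}

Corollary \ref{cor:cluster} follows with $N_I=N$ and $Q=P$, because $\ln T\le m+\ln(2+T/m)\le Cm\ln^2(2+T/m)$.

\begin{proof}[Proof of Theorem \ref{thm:feature}]
Apply Lemma \ref{lem:dyadic} to the path $\bL_t$ on $I'$, and define $\Lambda(\be_{j,a}\otimes\bu)=\lambda_{j,a}\bu$. Then $\Lambda\phi_t=\bL_t\bu_t$. Since $2^J>T$, the matrix $\bX=\Lambda^\top\Lambda$ has trace at most $A:=2\rho+2J^2Q(\bL;I)$. Copy $(I',k)$ thus has regret at most $A2^k+4\tau2^{-k}$. Choose $k$ and combine the copies as in the preceding proof.
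\end{proof}

\emph{The case of no moves.} Send each round to learner $j$ if the smaller of its two local times lies in $[2^j,2^{j+1})$. Let $N_j$ be the number of items with $T_i\ge2^j$. Learner $j$ sees at most $N_j$ items and $2^jN_j$ rounds. Let it run CEDAR with $k=\lceil j/2\rceil+2$, $\eta=2^{-k}$ and $J=2k$. By \eqref{eq:base} with $Q=0$, its regret is $O(2^{j/2}N_j)$. The total is $O(\sum_i\sqrt{T_i})$, as claimed in Section \ref{sec:price}.

\section{Proof of Proposition \ref{prop:rough}}\label{app:rough}

Let the labels be independent uniform signs, so that every learner has expected loss $T/2$. Put $\nu=Q/T$ and $J=\lfloor\log_2(1/\nu)\rfloor$.

For $1\le j\le J$ and each real interval $[a2^j,(a+1)2^j]\subseteq[0,T]$, let $\chi$ be the symmetric tent function of height $1$ on that interval. Multiply it by the sign of $\sum_ty_t\chi(t)$, and let $F_j$ be the sum of these signed tents. Define
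\[
f=\frac{\sqrt\nu}{14}\sum_{j=1}^J2^{j/2}F_j .
\]
We have $|F_j|\le1$ and $|F_j(t)-F_j(s)|\le2\min\{1,2^{-j}|t-s|\}$. Summing geometric series gives $|f|\le1/4$ and $|f(t)-f(s)|\le\sqrt{\nu|t-s|}$.

Take $z_1=0$ and $z_2(t)=\sqrt{1/2-f(t)}$. In the feature model take $\bu_t=1$ and $\bL_t=z_2(t)$. The square root is $1$-Lipschitz on $[1/4,1]$, so the quadratic variation is at most $\nu T=Q$. The loss of this comparator is $T/2-\sum_ty_tf(t)$.

A tent of level $j$ has $\sum_t\chi(t)^2\ge2^j/3$. Khintchine's inequality gives $\E|\sum_ty_t\chi(t)|\ge\sqrt{2^j/6}$. There are at least $T/2^{j+1}$ such tents, so each level adds at least $\sqrt\nu\,T/(28\sqrt6)\ge\sqrt{QT}/70$ to the expected regret. Some label sequence attains at least the average. \qed

\section{Proof of Theorem \ref{thm:info}}\label{app:info}

\emph{Decomposition.} Fix a comparator. A cell in the local time of an item is \emph{pure} if all its elements are appearances in a single stay. Cells of index $0$ are never pure. Let $b_j$ be the number of appearances outside pure cells of level $j$. Within a stay, these lie at its two ends, so
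\begin{equation}\label{eq:bj}
b_j\le\sum_{S\in\mathcal S}\min\{|S|,2^{j+1}\}.
\end{equation}
Set $h_t^j=h_t$ if both appearances in round $t$ lie in pure cells of level $j$, and $h_t^j=0$ otherwise. Put $e_t^j=h_t^j-h_t^{j+1}\in\{0,1\}$ and $J=\lfloor\log_2T\rfloor$. Then
\[
h_t=\sum_{j=0}^Je_t^j,\qquad\sum_te_t^j\le b_{j+1}.
\]

\emph{A random expert for level $j$.} For each item and each cell of level $j$, draw independently a fair coin, a uniform cluster label, and a length $r\ge1$ with probability $1/(r(r+1))$. Whenever an item enters an unmarked cell of positive index, the expert consults that cell's coin. On heads, it marks this cell and the next $r-1$ as one run with the drawn label. On tails, it leaves the cell unmarked.

The expert outputs $\xi_t^j=1$ if the two current appearances lie in marked cells with different labels, and at least one of their two cells of level $j+1$ is not contained in a single run. Otherwise $\xi_t^j=0$. A run is declared in full when it starts, so $\xi_t^j$ depends only on the draws and the pairs up to round $t$.

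If the runs are exactly the pure cells of the stays, with the right labels, then $\xi^j=e^j$. We bound the probability of this event. A stay with $r\ge1$ pure cells contributes a factor $1/(4r(r+1))\geq 1/(8r^2)$, where $r\le|S|2^{-j}$. Each entered impure cell of positive index contributes a factor $1/2$.

There are at most $2^{1-j}b_j$ cells of the latter kind. Indeed, there are none for $j=0$. For $j\ge1$, each completed one contains $2^j$ appearances counted by $b_j$. An item has at most one uncompleted one, which we charge to the $2^j-1\ge2^{j-1}$ appearances in its cell of index $0$. Thus the event has probability at least $e^{-H_j}$, where
\begin{equation}\label{eq:Hj}
H_j=2^{1-j}b_j+\sum_{S:\,|S|\ge2^j}\ln\big(8|S|^24^{-j}\big).
\end{equation}

\emph{The learner.} Put $\beta_j=2^{-j/2-1}$ and $o_t=(1-y_t)/2$, so that $\ell_t(d)=|d-o_t|$. With expectations over the expert's draws, define recursively
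\[
Z_t^j=\prod_{s\le t}(1-\beta_jg_s\xi_s^j),\qquad p_t^j=\frac{\E[Z_{t-1}^j\xi_t^j]}{\E Z_{t-1}^j},
\]
where $p_t=\sum_jp_t^j$ and $g_t=\operatorname{sign}(p_t-o_t)$. The learner predicts $\hat d_t=\min\{1,p_t\}$. It is deterministic and does not depend on the comparator.

On the one hand,
\[
\ln\E Z_T^j=\sum_t\ln(1-\beta_jg_tp_t^j)\le-\beta_j\sum_tg_tp_t^j .
\]
On the other hand, restricting to the event above and using \eqref{eq:log},
\[
\ln\E Z_T^j\ge-H_j-\beta_j\sum_tg_te_t^j-\beta_j^2b_{j+1}.
\]
Truncating $p_t$ does not increase $|p_t-o_t|$. Convexity therefore gives
\[
R([1,T])\le\sum_tg_t(p_t-h_t)\le\sum_{j=0}^J\Big(\frac{H_j}{\beta_j}+\beta_jb_{j+1}\Big).
\]
Insert \eqref{eq:bj} and \eqref{eq:Hj}. A stay of length $s$ contributes at most a constant times
\[
\sum_{j\ge0}2^{-j/2}\min\{s,2^j\}+\sum_{j:\,2^j\le s}2^{j/2}\ln(8s^24^{-j}).
\]
Both sums are $O(\sqrt s)$, as their terms decay geometrically away from $j=\log_2s$. This proves the first claim, and \eqref{eq:cs} gives the minimax upper bound.

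\emph{Lower bound.} Split the rounds into $N-1+P$ blocks of nearly equal length, and use independent uniform labels. The first $N-1$ blocks compare item $1$ with items $2,\dots,N$ in turn. The other blocks compare item $1$ with item $N$, which may move before each of them. The comparator can follow the majority label in every block. By Khintchine's inequality, the expected regret is at least $c\sqrt{(N+P)T}$. \qed

\section{Proof of Theorem \ref{thm:hard}}\label{app:hard}

\subsection{From a Learner to a Test}

Given a formula, create one item for each variable and one further item, the \emph{probe}. List the literals in order, constraint by constraint. For a literal $bx_v$, present the pair consisting of the probe and $v$, with label $b$. This is the \emph{stream} of the formula, and its length is $T=\Delta Vw$.

For an assignment $x$, place each item $v$ permanently in cluster $x_v\in\{\pm1\}$. Let $\sigma_t$ be the value under $x$ of the literal in round $t$. If the probe is in cluster $s_t\in\{\pm1\}$, the comparator's loss in that round is $(1-s_t\sigma_t)/2$.

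\begin{lemma}\label{lem:test}
Fix $\Pi$, $\Delta$ and $\delta>0$. Suppose that, for all large $V$, an efficient learner has expected loss at most $(1/2-2\delta)T$ on the stream of every half-satisfiable formula. Then there is a test of the kind excluded by Hypothesis \ref{hyp}.
\end{lemma}

\begin{proof}
Run the learner $\lceil\delta^{-2}\rceil$ times independently on the stream. Accept if the loss $\bar\ell$, averaged over runs and rounds, is at least $1/2-\delta$.

For a half-satisfiable formula, $\bar\ell$ has mean at most $1/2-2\delta$ and variance at most $\delta^2/4$. By Chebyshev's inequality, the test accepts with probability at most $1/4$.

For a random formula, each label is a uniform sign independent of the pairs, the earlier labels and the learner's coins. By \eqref{eq:loss}, $T(\bar\ell-1/2)$ is a sum of martingale differences bounded by $1/2$. The test rejects with probability at most $1/(4T\delta^2)$, which tends to zero.
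\end{proof}

\subsection{Proof of Part (a)}

For $\sigma\in\{\pm1\}^D$, let
\[
G(\sigma)=\max_{0\le\tau\le D}\Big|\sum_{t>\tau}\sigma_t-\sum_{t\le\tau}\sigma_t\Big| .
\]
This is the largest value of $\sum_ts_t\sigma_t$ over sign sequences $s$ with at most one change. The following is a form of Narayanan's theorem \cite{nar}. We include a short proof based on the Hilbert matrix and Krivine's rounding \cite{kri}.

\begin{lemma}\label{lem:walk}
There is an absolute $c_1>0$ such that, for every even $D\ge256$, some pairwise uniform distribution has $\E G(\sigma)\ge c_1\sqrt D\ln D$.
\end{lemma}

\begin{proof}
Define a $D\times D$ matrix by $H_{t\tau}=1/(t-\tau)$ if $|t-\tau|\ge\sqrt D$, and $H_{t\tau}=0$ otherwise. The norm of a Toeplitz matrix is at most the supremum of its symbol, and the partial sums of $\sum_s\sin(s\theta)/s$ are uniformly bounded. Hence $\|H\|\le C_0$ for an absolute constant $C_0$. Let $F$ be $HH^\top$ with its diagonal set to zero. It is a difference of two positive semidefinite matrices of norm at most $C_0^2$, so $\|F\|\le C_0^2$.

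For the first distribution, draw $\tau$ uniformly from $\{1,\dots,D\}$. Given $\tau$, draw independent signs $\sigma_t$ with means $\sqrt D\,H_{t\tau}\in[-1,1]$. Then $\E\sigma_t\sigma_{t'}=F_{tt'}$ for $t\ne t'$. One side of $\tau$ contains at least $D/2$ indices, so
\begin{align*}
\E[G(\sigma)\mid\tau]&\ge\sqrt D\sum_t|H_{t\tau}|\\
&\ge\sqrt D\sum_{s=\lceil\sqrt D\rceil}^{D/2}\frac1s\ \ge\ \tfrac14\sqrt D\ln D .
\end{align*}

The second distribution cancels these correlations. Put $\alpha=1/(2C_0^2)$ and $\Sigma=\bI-\sin[\pi\alpha F/2]$, with the sine applied entrywise. The operator norm is submultiplicative under entrywise products, so $\|\Sigma-\bI\|\le\sinh(\pi/4)<1$. Thus $\Sigma$ is a covariance matrix with unit diagonal. The signs of a Gaussian vector with this covariance satisfy
\[
\E\sigma_t\sigma_{t'}=\tfrac2\pi\arcsin\Sigma_{tt'}=-\alpha F_{tt'}\qquad(t\ne t').
\]

Mix the two distributions with weights $\alpha/(1+\alpha)$ and $1/(1+\alpha)$, and multiply the whole vector by an independent uniform sign. The result is pairwise uniform. Since $G$ is even and nonnegative, we may take $c_1=\alpha/(4+4\alpha)$.
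\end{proof}

Set $D=2\kappa$ and $\gamma=c_1\sqrt D\ln D$. The pairwise uniform distributions form a rational polytope, and $\E G$ is maximized at a vertex. So there is a list $\sigma^1,\dots,\sigma^K$, with repetitions allowed, whose uniform distribution is pairwise uniform and which has $\sum_kG(\sigma^k)\ge K\gamma$.

Define $\Pi$ on $K$ consecutive blocks of length $D$ to be true when the values of $G$ on the blocks sum to at least $K\gamma$. To see that $\Pi$ is admissible, shift the list cyclically by a uniform amount and multiply each block by an independent uniform sign. The resulting string always satisfies $\Pi$. Each block is pairwise uniform, and the signs remove all correlations between blocks.

Take $\Delta$ as in Hypothesis \ref{hyp}. Add unused items so that $N=2K\Delta V$. The stream then has length $T=\Delta VKD=\kappa N$.

Suppose that $x$ satisfies half of the constraints. In each block, let the probe follow a sequence attaining $G$. This takes at most two moves per block, hence at most $N$ moves in total. Since $G\ge0$ on every block, the comparator's loss is at most
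\[
\frac T2-\frac{\Delta VK\gamma}4=\Big(\frac12-3\delta\Big)T,\qquad\delta:=\frac\gamma{12D}.
\]
An efficient learner with expected regret at most $\delta T$ would contradict Hypothesis \ref{hyp} by Lemma \ref{lem:test}. Finally, $\delta\ge c\ln\kappa/\sqrt\kappa$ with $c=c_1/(12\sqrt2)$. \qed

\subsection{Proof of Part (b)}

For each $\epsilon>0$ there is $C_\epsilon\ge0$ with $\varphi(s)\le\epsilon s+C_\epsilon$ for all positive integers $s$. Replacing $\varphi$ by $\inf_\epsilon(\epsilon s+C_\epsilon)$ only weakens the guarantee. We may therefore assume that $\varphi$ is nonnegative, nondecreasing and concave on $[0,\infty)$, and still $o(s)$. It is then subadditive, and $\varphi(s)/s$ is nonincreasing.

Choose a power of two $q\ge2$ with $\varphi(q)/q\le1/36$. Then choose an integer $k$ so large that $w=kq^2$ satisfies $3\varphi(w)/w\le1/(36q)$. Divide a string of length $w$ into $q$ consecutive groups, each made of $k$ words of length $q$. Define $\Pi$ to be true when, in some group, every word is constant.

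To see that $\Pi$ is admissible, take a Hadamard matrix of order $q$ with a row of ones. Assign its rows to the groups by a uniform cyclic shift. Let every word be the row of its group, multiplied by an independent uniform sign. The string always satisfies $\Pi$. Two entries of one word are uncorrelated because the columns of the matrix are orthogonal. The signs remove the means and all other correlations.

Take $\Delta$ as in Hypothesis \ref{hyp}, and suppose that $x$ satisfies half of the constraints. We cut the stream into pieces. An unsatisfied constraint is one piece. A satisfied constraint is cut into the $k$ constant words of one such group and the stretches before and after that group.

On each piece, keep the probe in the better of the two clusters. Its loss is at most half the length of the piece, and is zero on a constant word. Each satisfied constraint thus has loss at most $w/2-w/(2q)$. The total loss is at most $(1/2-3\delta)T$, where $\delta=1/(12q)$.

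Every stay of the probe is a union of pieces, and every other item has at most one stay. Applying subadditivity to the probe and Jensen's inequality to the other items,
\begin{align*}
\sum_{S\in\mathcal S}\varphi(|S|)&\le\Delta V\big(k\varphi(q)+2\varphi(w)\big)+V\varphi(\Delta w)\\
&\le T\Big(\frac{\varphi(q)}{q^2}+\frac{3\varphi(w)}w\Big)\le\frac23\,\delta T .
\end{align*}
For large $V$, the assumed guarantee gives expected regret at most $\delta T$. By Lemma \ref{lem:test}, this contradicts Hypothesis \ref{hyp}. \qed

\end{document}
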